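\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\her}{\mathfrak{her}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\Pmn}{\mathcal P_{\mathbf m,\mathbf n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lse}{lse}

\title{The global maximum of random generalized Rayleigh-quotients:\\
A Parisi formula on products of Grassmann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
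\maketitle

\begin{abstract}
We determine the asymptotic value of the global maximum of the generalized
Rayleigh-quotient $\tr(A(P_1\otimes\cdots\otimes P_r))$ for a real symmetric or
Hermitian Gaussian matrix $A$ and a fixed number $r$ of factors. The value is
given by a variational formula which involves only classical Rayleigh-quotients,
one for each factor. For ranks proportional to comparable dimensions, the
normalized maximum converges, and we express its limit through transport problems
on the real line. The same formula gives the gain of the best multilinear rank
approximation of a Gaussian tensor over a projection onto fixed subspaces,
provided that the size of the core grows faster than the dimension of the product
of Grassmannians. The proof rests on an exact inequality: the free energy of a
stationary Gaussian field is a concave function of its covariance.
\end{abstract}

\noindent\textbf{Key words.} Generalized Rayleigh-quotient, Grassmann manifold,
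multilinear rank, best approximation of tensors, random matrices, Parisi formula.

\smallskip
\noindent\textbf{AMS subject classifications.} 14M15, 15A69, 60B20, 60G15, 82D30

\section{Introduction}

Curtef, Dirr and Helmke \cite{cdh} showed that low-rank tensor approximation,
geometric entanglement measures and subspace clustering are instances of one
optimization task. For integers $1\le m_j<n_j$ and a self-adjoint matrix $A$ of
size $N:=n_1\cdots n_r$, it asks for
\begin{equation}\label{task}
\max\rho_A,\qquad
\rho_A(P_1,\dots,P_r):=\tr\big(A(P_1\otimes\cdots\otimes P_r)\big),
\end{equation}
where $P_j$ ranges over the Grassmannian $\Gr_{m_j,n_j}$ of orthogonal projectors
of rank $m_j$. For $r=1$ the maximum is the sum of the $m_1$ largest eigenvalues.
For $r\ge2$ there can be non-global local maxima, and \cite{cdh} points out that
a comparable description of the global extrema is missing. The Riemannian
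algorithms of \cite{cdh} are tested on Gaussian tensors, with no way of telling
how far their output is from the optimum.

We describe the optimal value for random instances. Let $M:=m_1\cdots m_r$, let
$d$ be the real dimension of the product of the Grassmannians, and keep $r$
fixed. The following results hold over $\R$ and over $\mathbb C$.

\smallskip
(i) For a standard Gaussian matrix $A$, uniformly over all ranks and dimensions
as $d\to\infty$,
\[
\max\rho_A=\sqrt M\,\big(\Pmn+o(\sqrt d)\big)
\]
in probability (Theorem \ref{main}). The number $\Pmn$ is defined by a
variational formula built from eigenvalue sums of $n_j\times n_j$ matrices.
It has order $\sqrt d$ whenever the ratios $m_j/n_j$ stay away from $1$.

(ii) If $n_j/n\to\nu_j\in(0,\infty)$ and $m_j/n_j\to\alpha_j\in(0,1)$, the
normalized maximum converges to a constant $\cP_\infty$, which is the same in
the real and the complex case. Its formula involves only probability measures
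on the line (Theorem \ref{limit}).

(iii) The number $\Pmn$ also governs Wishart matrices with $K$ degrees of
freedom if $KM/d\to\infty$ (Theorem \ref{wishart}). The case $K=1$ is the best
multilinear rank approximation problem \cite{lmv}. For a Gaussian tensor
$\mathcal A$ of order $r\ge3$, in the regime of (ii),
\begin{equation}\label{tucker}
\min_{\operatorname{rank}\mathcal B\le(m_1,\dots,m_r)}
\frac{\|\mathcal A-\mathcal B\|^2}{\|\mathcal A\|^2}
=1-\frac MN-\frac{n\sqrt M}{N}\big(\cP_\infty+o(1)\big)
\end{equation}
in probability. Any fixed choice of subspaces gives $1-M/N$ on average, so the
last term is all that optimization can gain.

\smallskip
The formulas are variational. We do not evaluate them in closed form, and we
make no claim about finding a maximizer efficiently.

Earlier sharp results concern $m_1=\dots=m_r=1$, where one optimizes over
spheres. Dartois and McKenna \cite{dm} bounded the injective norm of real and
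complex Gaussian tensors from above, and Bates and Sohn \cite{bs} proved a
matching lower bound for real cubical tensors; see also Subag \cite{subag}.
For low multilinear rank, Lebeau, Chatelain and Couillet \cite{lcc} analyze the
truncated higher-order SVD and the higher-order orthogonal iteration in the
presence of a signal. We know of no earlier determination of the constants in
(ii) and (iii), nor of a proof that they exist.

For Gaussian $A$, the function $\rho_A$ is a spin glass, and (i) is an analogue
of the Parisi formula \cite{guerra,tal,book}. Neither half of the usual proof
applies. Guerra's upper bound needs a covariance which is convex in the overlaps,
whereas here the covariance is their product. The cavity method for the lower
bound adds a bounded number of coordinates at a time, whereas enlarging a
Grassmannian of proportional rank adds order $n$ of them. Chen, Issa and Mourrat
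\cite{cim} overcame the first obstacle for centered $\pm1$ spins. Their inf-sup
formula is the closest precedent for ours.

We deal with both obstacles by showing that the free energy of a Gaussian field
with a transitive symmetry group is concave in the covariance
(Theorem \ref{concave}). For the expected supremum, concavity up to a constant
factor is classical in the theory of random Fourier series \cite{mp}. The exact
statement follows from the matrix-valued Pr\'ekopa and Brascamp--Lieb
inequalities of Raufi \cite{raufi} and Cordero-Erausquin \cite{ce}, applied to
the Hessian of the log-sum-exp function. We then compare $\rho_A$ with a sum of
$r$ classical Rayleigh-quotients of matrices indexed by a tree. The tangent plane
at the second model gives the upper bound, and the tangent plane at the first
gives the lower bound. To evaluate the tangent planes we use Panchenko's
synchronization of overlaps \cite{ultra,multi}. The idea of synchronizing them
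with an auxiliary tree is due to Mourrat \cite{mourrat}.

Section 2 contains the concavity theorem and the facts about trees and overlaps.
In Section 3 we state and prove the variational formula and pass to proportional
ranks. Section 4 treats Wishart matrices and tensor approximation. The Appendix
proves the Poincar\'e inequality behind the concavity theorem.

\section{Preliminaries}

\subsection{The generalized Rayleigh-quotient as a Gaussian field}

Let $\K\in\{\R,\mathbb C\}$ and $\kappa:=\dim_\R\K$. The self-adjoint
$n\times n$ matrices over $\K$ form a Euclidean space $\her_n$ with inner product
$\tr(XY)$. A \emph{standard Gaussian matrix} is a standard Gaussian vector of
this space. The manifold
\[
\mathcal M:=\Gr_{m_1,n_1}\times\cdots\times\Gr_{m_r,n_r}
\]
has dimension $d=\sum_jd_j$, where $d_j:=\kappa m_j(n_j-m_j)$. A product of
orthogonal or unitary groups acts transitively on it, with invariant probability
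measure $dP$. We call $(\mathbf m,\mathbf n)$ the \emph{format}. Constants $C$
may depend on $r$, but not on the format.

For a standard Gaussian $A\in\her_N$, the field $H:=M^{-1/2}\rho_A$ has covariance
\[
\E H(P)H(P')=\xi:=R_1\cdots R_r,\qquad R_j:=\tr(P_jP_j')/m_j\in[0,1].
\]
The $R_j$ are the \emph{overlaps} of $P$ and $P'$. Put
$\dist(P,P'):=\max_j\|P_j-P_j'\|_{\rm op}$. By Szarek \cite{szarek},
$\Gr_{m_j,n_j}$ is covered by $(C/\delta)^{d_j}$ operator norm balls of radius
$\delta\le1$. Each such ball therefore has measure at least $(\delta/C)^{d_j}$.
Since $\E(H(P)-H(P'))^2\le2r\dist(P,P')^2$, Dudley's inequality gives
\begin{equation}\label{modulus}
\E\sup_{\dist(P,P')\le\delta}|H(P)-H(P')|\le C\delta\log(C/\delta)\sqrt d .
\end{equation}
Integrating over a ball around the maximizer, we obtain for all $\beta>0$
\begin{equation}\label{temp}
0\le\E\max H-\frac1\beta\E\log\int e^{\beta H}dP
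\le\big(C\delta\sqrt d+d/\beta\big)\log(C/\delta).
\end{equation}

\subsection{Concavity in the covariance}

We need the following case of the matrix-valued Brascamp--Lieb inequality
\cite{ce}. A proof is given in the Appendix.

\begin{lem}\label{poincare}
Let $\omega=(z,y)\in\R^p\times\R^q$ have density $e^{-V}$, where
$V=|z|^2/2+V_0(y)$ and $V_0$ is smooth and convex. Given $\phi\in\R^t$ and
$x_1,\dots,x_t\in\R^{p+q}$, let $\Var_\omega$ denote the variance on
$\{1,\dots,t\}$ under $\pi_\omega(i)\propto\exp(\phi_i+x_i\cdot\omega)$.
Then for every $t\times p$ matrix $F$, with columns $F_1,\dots,F_p$, there is
$h\in\R^t$ such that
\[
\E\Var_\omega(Fz+h)\le\sum_{a=1}^p\E\Var_\omega(F_a).
\]
\end{lem}

A \emph{kernel} on a compact metric space $\Omega$ is a function
$c(x,x')=f(x)\cdot f(x')$, where $f$ is a continuous map into a Euclidean space.
We write $H_c$ for a centered Gaussian field with covariance $c$.
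A \emph{log-concave field} is a finite linear combination of continuous functions
whose coefficient vector has a log-concave density. This includes the zero field.

\begin{thm}\label{concave}
Let a compact group act continuously and transitively on $\Omega$, with invariant
probability measure $\mu$. Let $Y$ be a log-concave field with invariant law,
independent of $H_c$. Then the functions
\[
c\mapsto\E\log\int e^{H_c+Y}d\mu\qquad\text{and}\qquad c\mapsto\E\max H_c
\]
are concave on the cone of invariant kernels.
\end{thm}

\begin{proof}
First let $\Omega=\{1,\dots,t\}$ with positive weights $\mu_i$, and assume no
symmetry. Put $\lse(u):=\log\sum_i\mu_ie^{u_i}$ and
\[
U(c,\phi):=\E\lse(\phi+H_c+Y)-\sum_i\mu_i\phi_i,\qquad
U_*(c):=\min_{\phi\in\R^t}U(c,\phi).
\]
The minimum exists because $U$ is coercive modulo constant vectors. We claim that
$U_*$ is concave. As $\lse$ is Lipschitz, $U_*$ is continuous in $c$ and in $Y$.
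So we may assume that $c$ is positive definite and, after adding a small Gaussian
vector, that the coefficients of $Y$ have a smooth positive log-concave density.

Let $\phi$ be a minimizer at $c$, let $f$ be a real symmetric matrix and let
$h\in\R^t$. Set $\mathcal D:=\sum f_{ij}\partial_i\partial_j+\sum h_i\partial_i$.
By the heat equation,
\begin{equation}\label{second}
\frac{d^2}{d\epsilon^2}\Big|_{\epsilon=0}U(c+2\epsilon f,\phi+\epsilon h)
=\E(\mathcal D^2\lse)(\phi+H_c+Y).
\end{equation}
Write $H_c=c^{1/2}z$ and $F:=fc^{-1/2}$. The Hessian of $\lse$ at $\phi+H_c+Y$
is a quadratic form $\Var_\omega$ as in Lemma \ref{poincare}. Gaussian
integration by parts in $z$ gives, with summation over repeated indices,
\[
\E\Var_\omega(Fz+h)=\sum_a\E\Var_\omega(F_a)
+\E\big[f_{ik}f_{jl}\,\partial_{ijkl}\lse+2h_if_{jl}\,\partial_{ijl}\lse
+h_ih_j\,\partial_{ij}\lse\big].
\]
The last expectation is \eqref{second}. By Lemma \ref{poincare} it is nonpositive
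for some $h$. Since $U_*(c+2\epsilon f)\le U(c+2\epsilon f,\phi+\epsilon h)$,
with equality at $\epsilon=0$, the upper second symmetric derivative of $U_*$ is
nonpositive at every positive definite $c$ and in every direction. This proves
the claim.

Now let $\Omega$ be as in the theorem, and define $U(c,\phi)$ in the same way for
bounded measurable $\phi$. This function is convex and invariant in $\phi$.
The group average of $\phi$ is constant, so
\[
U(c,\phi)\ge U(c,0).
\]
Partition $\Omega$ into finitely many cells of small diameter, and replace the
fields on each cell by their values at one point. This changes $U(c,\phi)$ by at
most the expected oscillation of $H_c+Y$ on the cells, uniformly in $\phi$.
Hence the concave functions $U_*$ of the discretized problems converge pointwise
to $U(c,0)$, which proves the first assertion. For the second, take $Y=0$,
replace $c$ by $\beta^2c$, divide by $\beta$ and let $\beta\to\infty$.
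\end{proof}

\subsection{Cascades and synchronization}

Fix an integer $k\ge2$ and $\beta>0$. For words $a,a'\in\mathbb N^{k-1}$, let
$\ell\in\{0,\dots,k-1\}$ be the length of their longest common prefix, and let
$a|l$ be the prefix of length $l$. Attach to each word $u$ of length less than
$k-1$ an independent unit rate Poisson process
$0<\Gamma_{u,1}<\Gamma_{u,2}<\cdots$. The weights of the \emph{Ruelle cascade} are
\[
W_a:=\prod_{l=1}^{k-1}\big(\Gamma_{a|(l-1),\,a_l}\big)^{-k/l}.
\]
A \emph{cascade kernel} on $\mathcal M\times\mathbb N^{k-1}$ has the form
\[
c=\sum_{l=0}^{k-1}c_l(R_1,\dots,R_r)\,\mathbf 1_{\{\ell\ge l\}},
\]
where the $c_l$ are polynomials with nonnegative coefficients. Its field
$H_c(P,a)$ is a sum of independent copies of the fields $H_{c_l}(P)$, indexed by
the prefixes $a|l$. Put
\[
Z_c:=\frac{\sum_aW_a\int e^{\beta H_c(P,a)}dP}{\sum_aW_a},\qquad
\cF(c):=\frac1\beta\E\log Z_c .
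\]
We write $\langle\cdot\rangle_c$ for the average over independent samples
$(P^1,a^1),(P^2,a^2),\dots$ from the probability measure proportional to
$W_ae^{\beta H_c}dP$. The value of a kernel at samples $i,i'$ is denoted by
$c_{ii'}$. Note that $c_{11}$ is a constant.

We use two standard properties of cascades \cite[Chapters 2 and 4]{book}. Define
\begin{equation}\label{recursion}
X_{k-1}:=\frac1\beta\log\int\exp\Big(\beta\sum_lH_{c_l}\Big)dP,\qquad
X_{l-1}:=\frac{k}{l\beta}\log\E_l\exp\Big(\frac{l\beta}kX_l\Big),
\end{equation}
where $\E_l$ integrates over $H_{c_l}$.

\smallskip
(C1) One has $\E|\log\sum_aW_a|<\infty$. Given $H_{c_0}$, the numerator of $Z_c$
has the law of $e^{\beta X_0}\sum_aW_a$. In particular, $\cF(c)=\E X_0$.

(C2) Under $\E\langle\cdot\rangle_c$, the variable $\ell$ of two samples is
uniform on $\{0,\dots,k-1\}$.

\begin{prop}\label{tangentprop}
The function $\cF$ is concave on the cone of cascade kernels, and
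\begin{equation}\label{tangent}
\cF(c')\le\cF(c)+\frac\beta2\,
\E\big\langle(c'-c)_{11}-(c'-c)_{12}\big\rangle_c .
\end{equation}
The last term is the one-sided derivative of $\cF$ at $c$ towards $c'$. Moreover,
\begin{equation}\label{mono}
0\le\cF(c+c')-\cF(c)\le\beta c'_{11}/2 .
\end{equation}
\end{prop}

\begin{proof}
Put independent standard exponential variables $e_u$ on the vertices of the
$t$-ary tree of depth $k-1$, and let $Y(a):=\sum_{l\ge1}(k/l)e_{a|l}$. This is a
log-concave field on $\mathcal M\times\{1,\dots,t\}^{k-1}$. Together with the
automorphisms of the tree, the group of $\mathcal M$ acts transitively on this
space. It preserves the law of $Y$ and all cascade kernels. By
Theorem \ref{concave}, $\E\log\sum_a\int e^{\beta H_c+Y}dP$ is concave in $c$.

Sort the children of every vertex $u$ by decreasing value. This does not change
the law of the Gaussian field, and the sorted values are distributed as
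$\log(\Gamma_{u,t+1}/\Gamma_{u,i})$, $1\le i\le t$. The number of vertices is
polynomial in $t$, so $\E\max_u|\log(\Gamma_{u,t+1}/t)|\to0$. Up to a constant
independent of $c$ and a vanishing error, our concave function is therefore
\[
\E\log\sum_{a\in\{1,\dots,t\}^{k-1}}W_a\int e^{\beta H_c}dP.
\]
Monotone convergence shows that $\cF$ is concave. The derivative is obtained by
Gaussian integration by parts along
$\sqrt{1-\epsilon}\,H_c+\sqrt\epsilon\,H_{c'}$. This gives \eqref{tangent}, and
also \eqref{mono} because $0\le c'_{12}\le c'_{11}$.
\end{proof}

Put $R_0:=\ell/(k-1)$. Enumerate the nonconstant monomials in $R_0,\dots,R_r$ as
$Q^{(1)},Q^{(2)},\dots$. They are cascade kernels, and so is the perturbation
\[
c^\circ:=d^{-1/4}\sum_{i\le d}2^{-i}Q^{(i)}.
\]
The next proposition is Panchenko's synchronization argument \cite{multi} in our
setting.

\begin{prop}\label{sync}
Fix $k$. Consider a sequence of formats with $d\to\infty$, parameters
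$\beta\asymp\sqrt d$, and cascade kernels $c$ with $c_{11}$ bounded. Along a
subsequence, the law of $(R_1,\dots,R_r,\ell)$ under
$\E\langle\cdot\rangle_{c+c^\circ}$ converges to the law of
\[
\big(q_1(U),\dots,q_r(U),\lfloor kU\rfloor\big),
\]
where $U$ is uniform on $(0,1)$ and the $q_j:(0,1)\to[0,1]$ are nondecreasing.
\end{prop}

\begin{proof}
Fix a monomial $Q$. The perturbation contributes to $\beta H_{c+c^\circ}$ a term
$x_0g$, where $g$ has covariance $Q$ and $x_0\asymp d^{3/8}$. Let $\varphi(x)$
be $\log Z_{c+c^\circ}$ with $x_0$ replaced by $x$, and let
$\bar\varphi:=\E\varphi$. The quotient
$\bar\varphi'(x)/x=\E\langle1-Q_{12}\rangle$ lies in $[0,1]$ and is nonincreasing
by Proposition \ref{tangentprop}. Hence
\[
\E\big\langle(g-\langle g\rangle)^2\big\rangle=\bar\varphi''(x)\le1 .
\]
By (C1) and Gaussian concentration of $X_0$, we have
$\E|\varphi-\bar\varphi|=O(\sqrt d)$ for $0\le x\le2x_0$. The derivative of the
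convex function $\varphi$ lies between its left and right difference quotients.
Taking the step $d^{1/4}$ gives
$\E|\varphi'(x_0)-\bar\varphi'(x_0)|=O(d^{1/4})$. As $\varphi'=\langle g\rangle$,
\[
\E\big\langle|g-\E\langle g\rangle|\big\rangle=O(d^{1/4})=o(x_0).
\]
For a bounded function $f$ of the overlaps of $t$ samples, integration by parts
in $\E\langle f\,g(P^1,a^1)\rangle$ now yields
\[
t\,\E\langle fQ_{1,t+1}\rangle=\E\langle f\rangle\,\E\langle Q_{12}\rangle
+\sum_{i=2}^t\E\langle fQ_{1i}\rangle+o(1).
\]
Pass to a subsequence along which the array of all overlaps converges in law.
The limit satisfies these Ghirlanda--Guerra identities exactly, for all
polynomials and hence for all bounded measurable functions $Q$ of
$(R_0,\dots,R_r)$.

Panchenko's ultrametricity theorem \cite{ultra,book} states that a bounded,
positive semidefinite, weakly exchangeable array $S$ satisfying these identities
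has $S_{23}\ge\min(S_{12},S_{13})$ almost surely. It applies to $R_i$, $R_j$ and
$R_i+R_j$. Suppose that the support of the limit law of $(R_0,\dots,R_r)$
contains points $u,v$ with $u_i<v_i$ and $u_j>v_j$. By the identities with $t=2$,
there is positive probability that the pair $12$ has overlaps near $u$ and the
pair $13$ has overlaps near $v$. For the pair $23$, ultrametricity then forces
$R_i$ to be near $u_i$ and $R_j$ to be near $v_j$. This violates the
ultrametricity of $R_i+R_j$. Thus the support is totally ordered, and all
coordinates are nondecreasing functions of one uniform variable. By (C2),
$\ell=\lfloor kU\rfloor$.
\end{proof}

\section{The maximum of the generalized Rayleigh-quotient}

\subsection{The variational formula}

For $X\in\her_{n_j}$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the
normalized maximum of the classical Rayleigh-quotient is
\[
\Lambda_j(X):=m_j^{-1/2}\max_{P_j}\tr(XP_j)
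=m_j^{-1/2}(\lambda_1+\dots+\lambda_{m_j}).
\]
Let $G\in\her_{n_j}$ be standard Gaussian. Put $w_j:=\E\Lambda_j(G)$, so that
$w_j\le C\sqrt{d_j}$ by \eqref{modulus}, and
\[
(\cT_{z,\tau}f)(X):=\frac1z\log\E\exp\big(zf(X+\sqrt\tau\,G)\big),
\]
read as a plain expectation for $z=0$. A \emph{schedule} $\zeta$ is a finite list
of \emph{levels} $0\le\zeta_1\le\dots\le\zeta_k$ with \emph{durations}
$\tau_1,\dots,\tau_k\ge0$. Define
\[
\Psi_j(\zeta):=(\cT_{\zeta_1,\tau_1}\cdots\cT_{\zeta_k,\tau_k}\Lambda_j)(0).
\]
Equal levels can be merged, since
$\cT_{z,\tau}\cT_{z,\tau'}=\cT_{z,\tau+\tau'}$.

An \emph{order parameter} $(p,L)$ consists of numbers $L_j\ge0$ and nondecreasing
functions $p_j:(0,\infty)\to[0,1]$ with $1-p_j$ integrable, $j=1,\dots,r$. Set
\[
\mathcal E(p,L):=\frac12\int_0^\infty(1-p_1\cdots p_r)\,du+\frac12\sum_jL_j,
\qquad
\chi_j(z):=L_j+z+\int_z^\infty(1-p_j)\,du .
\]
The function $\chi_j$ is nondecreasing and $1$-Lipschitz. For arbitrary functions
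$\psi_1,\dots,\psi_r$ on schedules, let
\begin{equation}\label{parisi}
\cP[\psi]:=\inf_{(p,L)}\Big\{\mathcal E(p,L)+\sum_{j=1}^r\,
\sup_\zeta\Big(\psi_j(\zeta)-\frac12\sum_l\tau_l\,\chi_j(\zeta_l)\Big)\Big\},
\qquad\Pmn:=\cP[\Psi].
\end{equation}
For $s>0$ put $\Psi_j^s(\zeta):=\Psi_j(s\zeta)/s$, where $s\zeta$ has the levels
multiplied by $s$ and the same durations. A change of variables gives
$\cP[\Psi^s]=\Pmn/s$.

We also need the version $\Psi_{j,\beta}\le\Psi_j$, in which $\Lambda_j$ is
replaced by
\[
\Lambda_{j,\beta}(X):=\frac1\beta\log\int
\exp\big(\beta m_j^{-1/2}\tr(XP_j)\big)\,dP_j .
\]

\begin{lem}\label{props}
$(i)$ Raising $\zeta_l$ by $\epsilon$ changes $\Psi_j$ by an amount in
$[0,\epsilon\tau_l/2]$.

$(ii)$ Raising $\tau_l$ by $\epsilon$ changes $\Psi_j$ by an amount in
$[0,w_j\sqrt\epsilon+\zeta_l\epsilon/2]$.

$(iii)$ For $0<\delta\le1/4$ there is $\theta_j\in[1-2\delta,1]$ such that, for
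all schedules,
\[
\Psi_j(\zeta)\le\Psi_{j,\beta}(\tilde\zeta)+\frac{d_j}\beta\log(C/\delta),
\]
where $\tilde\zeta$ is $\zeta$ with all durations divided by $\theta_j^2$.
\end{lem}

\begin{proof}
The function $f=\Lambda_j$ is convex, $1$-Lipschitz, and satisfies
$f(X+X')\le f(X)+\Lambda_j(X')$. The operators $\cT_{z,\tau}$ preserve these three
properties, are monotone, and commute with adding constants. For such $f$, the
Gaussian logarithmic Sobolev inequality gives
$0\le\partial_z\cT_{z,\tau}f\le\tau/2$, which proves (i). Part (ii) follows from
\[
f\le\cT_{z,\epsilon}f\le f+(\cT_{z,\epsilon}\Lambda_j)(0)
\le f+w_j\sqrt\epsilon+z\epsilon/2 .
\]

For (iii), consider the ball of radius $\delta$ around a projector $P^*$. Its
barycenter is invariant under the stabilizer of $P^*$, so it equals
$aP^*+a'(I-P^*)$. Here $a\in[1-\delta,1]$ and $a'\in[0,\delta]$ do not depend on
$P^*$. Put $\theta_j:=a-a'$. For traceless $X$, Jensen's inequality on the ball
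around the maximizer gives
\[
\Lambda_{j,\beta}(X)\ge\Lambda_j(\theta_jX)-\frac{d_j}\beta\log(C/\delta).
\]
The scalar and traceless parts of $G$ are independent. The scalar part adds
$\frac{m_j}{2n_j}\sum_l\zeta_l\tau_l$ to both $\Psi_j$ and $\Psi_{j,\beta}$, and
this term increases with the durations. The claim follows.
\end{proof}

\begin{prop}\label{bounds}
One has $(\sum_jw_j^2)^{1/2}\le\Pmn\le\sum_jw_j$. If all pairs $(m_j,n_j)$ are
equal, the infimum defining $\Pmn$ may be restricted to $p_1=\dots=p_r$ and
$L_1=\dots=L_r$.
\end{prop}

\begin{proof}
For the upper bound take $p_j=1$ and $L_j=w_j$. By Lemma \ref{props}(i), the
$j$-th supremum is at most $\sup_T w_j(\sqrt T-T/2)=w_j/2$. For the lower bound,
test the $j$-th supremum with the single level $0$ and the duration
$t_j:=w_j^2/\sum_iw_i^2$, and use $\prod_jp_j\le\sum_jt_jp_j$.

Each supremum in \eqref{parisi} is convex in $(p_j,L_j)$ and nondecreasing in
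$p_j$. For equal pairs, replace every $p_j$ by $(p_1\cdots p_r)^{1/r}$ and every
$L_j$ by the arithmetic mean. This preserves $\mathcal E$. By the
arithmetic-geometric mean inequality, it does not increase the sum of the suprema.
\end{proof}

For $r=1$ the formula thus returns the expected classical maximum exactly. The
expected sum of the $m$ largest eigenvalues of a standard Gaussian matrix in
$\her_n$ is concave in $m$, vanishes at $m=0$ and $m=n$, and has order $n^{3/2}$
at $m=\lfloor n/2\rfloor$. So $\Pmn\asymp\sqrt d$ if the ratios $m_j/n_j$ stay
away from $1$.

\subsection{Gaussian matrices of arbitrary format}

\begin{thm}\label{main}
Fix $r$ and let $A\in\her_N$ be standard Gaussian. Along every sequence of
formats with $d\to\infty$,
\begin{equation}\label{mainformula}
M^{-1/2}\max\rho_A=\Pmn+o(\sqrt d)
\end{equation}
in expectation and in probability. If moreover $s\asymp\sqrt d$ and
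$\Psi_j^s\to\psi_j$ pointwise for every $j$, then
$\max\rho_A/(s\sqrt M)\to\cP[\psi]$ in the same sense.
\end{thm}

\begin{proof}
Since $\Var(\max H)\le1$, it suffices to study $e:=\E\max H/s$. For the first
assertion take $s=\sqrt d$. Constants may now depend on the bounds for $s^2/d$.
Fix an integer $b\ge2$ and put
\[
\beta:=bs,\qquad k:=b^2,\qquad\delta:=b^{-2},\qquad
z_l:=l/b\quad(0\le l<k).
\]
Below, $\epsilon_b$ denotes quantities of size $O(b^{-1}\log b)$, and $o(1)$
refers to $d\to\infty$ with $b$ fixed. We let $b\to\infty$ at the end. We may pass
to subsequences, because the argument applies within any given subsequence.

By \eqref{temp} and \eqref{mono},
\begin{equation}\label{reduce}
0\le e-\cF(\xi)/s\le\epsilon_b,\qquad
0\le\cF(c+c^\circ)-\cF(c)\le o(s)\quad\text{uniformly in }c.
\end{equation}
For $\tau=(\tau_{jl})\ge0$ consider the cascade kernel
\[
c_\tau:=\sum_{j=1}^r\sum_{l=0}^{k-1}\tau_{jl}\,R_j\mathbf 1_{\{\ell\ge l\}}.
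\]
Its field is a sum of $r$ independent classical Rayleigh-quotients. The recursion
\eqref{recursion} is additive over them, and $l\beta/k=sz_l$. Hence
\begin{equation}\label{linear}
\cF(c_\tau)=\sum_j\Psi_{j,\beta}(s\zeta^j),
\end{equation}
where $\zeta^j$ is the schedule with levels $z_l$ and durations $\tau_{jl}$.

Suppose that Proposition \ref{sync} has been applied to some kernels $c$. Define
$\hat p_j(u):=q_j(u/b)$ for $u<b$ and $\hat p_j(u):=1$ otherwise. Let
$\hat\chi_j$ belong to the order parameter $(\hat p,0)$. Then the terms occurring
in \eqref{tangent} satisfy
\begin{equation}\label{slopes}
\frac b2\E\langle1-\xi\rangle_{c+c^\circ}\to\mathcal E(\hat p,0),\qquad
x_{jl}:=b\,\E\big\langle1-R_j\mathbf 1_{\{\ell\ge l\}}\big\rangle_{c+c^\circ}
\to\hat\chi_j(z_l).
\end{equation}

\emph{Lower bound.} Apply Proposition \ref{sync} with $c=\xi$. Use
\eqref{tangent} at $\xi+c^\circ$ with $c'=c_\tau+c^\circ$. Together with
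\eqref{reduce}--\eqref{slopes}, this gives for every $\tau\ge0$
\[
\frac1s\sum_j\Psi_{j,\beta}(s\zeta^j)
\le e-\mathcal E(\hat p,0)+\frac12\sum_{j,l}\tau_{jl}x_{jl}+o(1),
\]
where the error does not depend on $\tau$. Insert the durations
$\tau_{jl}/\theta_j^2$ and apply Lemma \ref{props}(iii). Since $0\le x_{jl}\le b$
and $\theta_j^{-2}\le1+Cb^{-2}$, we get for large $d$ and all $\tau$
\begin{equation}\label{grid}
\sum_j\Psi_j^s(\zeta^j)\le e-\mathcal E(\hat p,0)
+\frac12\sum_{j,l}\tau_{jl}\big(\hat\chi_j(z_l)+C/b\big)+\epsilon_b .
\end{equation}

Now take $r$ arbitrary schedules. Lower each level $z$ to the largest grid point
$z_l\le z$. By Lemma \ref{props}(i), this costs at most $(z-z_l)/2$ per unit of
duration. As $\hat p_j=1$ beyond $b$, we have
\[
\hat\chi_j(z_l)+z-z_l=\hat\chi_j(z)+\int_{z_l}^z(1-\hat p_j)\,du
\le\hat\chi_j(z)+1/b .
\]
Put $L_j:=(C+1)/b$ and let $\chi_j$ belong to $(\hat p,L)$. Then \eqref{grid}
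shows that, for large $d$ and all schedules $\zeta^1,\dots,\zeta^r$,
\[
\mathcal E(\hat p,L)+\sum_j\Big(\Psi_j^s(\zeta^j)
-\frac12\sum_l\tau_{jl}\,\chi_j(\zeta^j_l)\Big)\le e+\epsilon_b .
\]
Taking suprema gives $\cP[\Psi^s]\le e+\epsilon_b$. If $\Psi_j^s\to\psi_j$, we
first let $d\to\infty$ and then take suprema, which gives
$\cP[\psi]\le\liminf e+\epsilon_b$.

\emph{Upper bound.} Let $(p,L)$ be any order parameter, possibly depending on the
format. Choose $\tau\ge0$ to maximize
\begin{equation}\label{aux}
\frac1s\cF(c_\tau+c^\circ)-\frac12\sum_{j,l}\tau_{jl}\big(\chi_j(z_l)+1/b\big).
\end{equation}
This function is nonnegative at $\tau=0$. By \eqref{linear},
Lemma \ref{props}(ii) and $\chi_j(z)\ge z$, it is at most
$o(1)+\sum_{j,l}\big(C\sqrt{\tau_{jl}}-\tau_{jl}/(2b)\big)$. So a maximizer exists
and is bounded in terms of $b$. Apply Proposition \ref{sync} with $c=c_\tau$.
The optimality conditions for \eqref{aux} read
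\begin{equation}\label{kkt}
x_{jl}\le\chi_j(z_l)+1/b,\qquad\text{with equality if }\tau_{jl}>0 .
\end{equation}
Use \eqref{tangent} at $c_\tau+c^\circ$ with $c'=\xi+c^\circ$. By
\eqref{reduce}--\eqref{slopes}, $\Psi_{j,\beta}\le\Psi_j$ and the equality in
\eqref{kkt},
\begin{equation}\label{upper}
e\le\mathcal E(\hat p,0)+\sum_j\Big(\Psi_j^s(\zeta^j)
-\frac12\sum_l\tau_{jl}\,\chi_j(z_l)\Big)+\epsilon_b+o(1).
\end{equation}

It remains to compare $\mathcal E(\hat p,0)$ with $\mathcal E(p,L)$. Since
$\hat\chi_j$ is $1$-Lipschitz and $\chi_j$ is nondecreasing, \eqref{kkt} gives
$\hat\chi_j\le\chi_j+3/b$ on $[0,b]$ for large $d$. For $z\ge b$ we have
$\hat\chi_j(z)=z\le\chi_j(z)$. Therefore
\[
\int_z^\infty(p_j-\hat p_j)\,du\le L_j+3/b\qquad\text{for all }z\ge0 .
\]
The function $g_j:=\prod_{i<j}\hat p_i\prod_{i>j}p_i$ is nondecreasing with values
in $[0,1]$. It is thus a mixture, of total mass at most one, of indicators of
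half-lines. Consequently
\[
\int_0^\infty\Big(\prod_jp_j-\prod_j\hat p_j\Big)du
=\sum_j\int_0^\infty(p_j-\hat p_j)g_j\,du\le\sum_j(L_j+3/b),
\]
that is, $\mathcal E(\hat p,0)\le\mathcal E(p,L)+\epsilon_b$.

Insert this into \eqref{upper} and choose $(p,L)$ almost optimal for $\Psi^s$.
This gives $e\le\cP[\Psi^s]+\epsilon_b+o(1)$. If $\Psi_j^s\to\psi_j$, the
convergence is uniform for schedules with levels $z_l$ and bounded durations, by
Lemma \ref{props}(ii). Choosing $(p,L)$ almost optimal for $\psi$ then gives
$\limsup e\le\cP[\psi]+\epsilon_b$.
\end{proof}

\subsection{Proportional ranks}

We now assume that $n\to\infty$ and
\begin{equation}\label{regime}
n_j/n\to\nu_j\in(0,\infty),\qquad m_j/n_j\to\alpha_j\in(0,1).
\end{equation}
For a probability measure $\mu$ on $\R$, let $\Phi_\alpha(\mu)$ be the integral
of its quantile function over $(1-\alpha,1)$. Define
\[
J_\tau(\mu,\mu'):=\inf\ \frac12\int_0^\tau\!\!\int v_t^2\,d\mu_t\,dt .
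\]
The infimum is over weakly continuous paths $(\mu_t)$ from $\mu$ to $\mu'$ and
velocity fields $v$ such that, in the weak sense and for smooth test functions $f$,
\[
\frac d{dt}\int f\,d\mu_t=\frac12\iint\frac{f'(x)-f'(y)}{x-y}\,
d\mu_t(x)\,d\mu_t(y)+\int f'v_t\,d\mu_t .
\]
We use the following theorem of Guionnet and Zeitouni \cite{gz}. Let
$Y_n\in\her_n$ be deterministic with bounded operator norms and spectral measures
converging to $\mu$. Then the spectral measure of
$Y_n+\sqrt{2\tau/(\kappa n)}\,G$ satisfies a large deviation principle in the weak
topology, with speed $\kappa n^2/2$ and rate function $J_\tau(\mu,\cdot)$.
(The rate is written in \cite{gz} in the dual form, as a supremum over test
functions.)

For a schedule with positive levels and durations, put
\begin{equation}\label{hydro}
\psi_j(\zeta):=\sup_{\mu_1,\dots,\mu_k}\Big\{
\frac{\nu_j}{\sqrt{\alpha_j}}\Phi_{\alpha_j}(\mu_k)
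-\nu_j^2\sum_{l=1}^k\frac{J_{\tau_l}(\mu_{l-1},\mu_l)}{\zeta_l}\Big\},
\end{equation}
where $\mu_0:=\delta_0$ and the $\mu_l$ are compactly supported probability
measures. Let $\cP_\infty$ be the value of \eqref{parisi} for these functions,
with the suprema taken over such schedules.

\begin{thm}\label{limit}
Let $A\in\her_N$ be standard Gaussian and assume \eqref{regime}. Then
\[
\frac{\max\rho_A}{n\sqrt{\kappa M/2}}\longrightarrow\cP_\infty\in(0,\infty)
\]
in expectation and in probability.
\end{thm}

\begin{proof}
Take $s:=n\sqrt{\kappa/2}$. We show that $\Psi_j^s(\zeta)\to\psi_j(\zeta)$ for
positive levels and durations. By Lemma \ref{props}(i) and (ii), the convergence
then extends to all schedules without changing the suprema in \eqref{parisi}.
Theorem \ref{main} and Proposition \ref{bounds} then finish the proof.

Fix $j$. For $1\le l\le k+1$ and $Y\in\her_{n_j}$ put
\[
f_l^n(Y):=s^{-1}\big(\cT_{s\zeta_l,\tau_l}\cdots\cT_{s\zeta_k,\tau_k}
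\Lambda_j\big)\big(\sqrt{\kappa n_j/2}\;Y\big).
\]
This depends only on the spectral measure of $Y$. The function $\Lambda_j$ is
$m_j^{-1/2}$-Lipschitz for the nuclear norm, and the operators $\cT$ preserve this
property. Comparing diagonal matrices, we see that the $f_l^n$ are Lipschitz for
the Wasserstein distance $W_1$, uniformly in $n$. Moreover,
\begin{equation}\label{laplace}
f_l^n(Y)=\frac1{s^2\zeta_l}\log\E\exp\big(s^2\zeta_lf_{l+1}^n(Y')\big),\qquad
Y':=Y+\sqrt{2\tau_l/(\kappa n_j)}\,G .
\end{equation}
Define $f_{k+1}:=\nu_j\alpha_j^{-1/2}\Phi_{\alpha_j}$ and
\[
f_l(\mu):=\sup_{\mu'}\big\{f_{l+1}(\mu')-\nu_j^2J_{\tau_l}(\mu,\mu')/\zeta_l\big\},
\]
with $\mu'$ compactly supported. We prove by downward induction that
$f_l^n(Y)\to f_l(\mu)$ whenever $\|Y\|_{\rm op}$ is bounded and the spectral
measure of $Y$ tends to $\mu$. This is clear for $l=k+1$.

For large $B$, the spectral measure of $Y'$ has second moment above $B$ with
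probability at most $e^{-Bn^2/C}$. On measures with second moment at most $B$,
the weak topology is the $W_1$ topology. So the large deviation lower bound holds
for $W_1$-balls. Restricting \eqref{laplace} to a small ball around $\mu'$ gives
$\liminf f_l^n(Y)\ge f_l(\mu)$.

For the upper bound we use Doob's transform. The law of $X+\sqrt\tau\,G$,
weighted by $e^{zf}$, is the law at time $\tau$ of a Brownian motion started at
$X$ with drift $z\nabla\cT_{z,\tau-t}f$. By the nuclear norm bound, this drift has
operator norm at most $z\,m_j^{-1/2}$. Here $z=s\zeta_l$, so the drift is bounded
after division by $\sqrt{\kappa n_j/2}$. Thus, for some $B$ independent of $n$,
the event $\|Y'\|_{\rm op}\le B$ carries at least half of the expectation in
\eqref{laplace}. Cover the compact set of probability measures on $[-B,B]$ by
finitely many closed subsets of small $W_1$-diameter, and apply the large
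deviation upper bound to each. This gives $\limsup f_l^n(Y)\le f_l(\mu)$.

Finally, $\Psi_j^s(\zeta)=f_1^n(0)\to f_1(\delta_0)=\psi_j(\zeta)$.
\end{proof}

\section{Applications}

\subsection{Wishart matrices}

For a Wishart matrix, $\rho_A$ is quadratic in the Gaussian data. We transfer
Theorem \ref{main} by a comparison of the kind studied in \cite{npv}.

\begin{thm}\label{wishart}
Fix $r$. Let $A=\sum_{i=1}^Kv_iv_i^\dagger$, where the real coordinates of the
vectors $v_i\in\K^N$ are independent standard Gaussian variables, and put
$M':=\kappa KM$. If $d\to\infty$ and $M'/d\to\infty$, then
\[
\max\rho_A=M'+\sqrt{2M'}\,\big(\Pmn+o(\sqrt d)\big)
\]
in expectation and in probability.
\end{thm}

\begin{proof}
Collect all real coordinates in a standard Gaussian vector $g$. Then
$\rho_A(P)=g^\top\Pi_Pg$, where $\Pi_P$ is a real orthogonal projector of rank
$M'$, with
\[
\tr(\Pi_P\Pi_{P'})=M'\xi,\qquad\|\Pi_P-\Pi_{P'}\|_{\rm op}\le r\dist(P,P').
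\]
Put $S(P):=(\rho_A(P)-M')/\sqrt{2M'}$ and
$\gamma(P,P'):=g^\top\Pi_P\Pi_{P'}g/M'$.

For a matrix $B$ of rank at most $2M'$, Bernstein's inequality gives
$|g^\top Bg-\tr B|\le C\|B\|_{\rm op}(\sqrt{M't}+t)$ with probability at least
$1-2e^{-t}$. We chain this bound along the nets of Section 2.1, on $\mathcal M$
and on $\mathcal M\times\mathcal M$. For $M'\ge d$, it follows that $S$ satisfies
\eqref{modulus} and that
\[
\Delta:=\E\sup_{P,P'}|\gamma-\xi|\le C\sqrt{d/M'}\longrightarrow0 .
\]

Let $\mathcal N$ be a $\delta$-net with $\log|\mathcal N|\le d\log(C/\delta)$,
and let $f(y):=\lambda^{-1}\log\sum_{P\in\mathcal N}e^{\lambda y_P}$. Take $H$
independent of $g$. The identity
$\E[(g^\top\Pi_Pg-M')\varphi(g)]=\E[\Pi_Pg\cdot\nabla\varphi(g)]$ gives
\[
\frac d{dt}\E f\big(\sqrt t\,S+\sqrt{1-t}\,H\big)
=\frac12\E\sum_{P,P'\in\mathcal N}(\gamma-\xi)(P,P')\,\partial_P\partial_{P'}f .
\]
As $\sum|\partial_P\partial_{P'}f|\le2\lambda$, the right side is at most
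$\lambda\Delta$ in absolute value. Also
$0\le f(y)-\max y\le\lambda^{-1}\log|\mathcal N|$. Optimizing $\lambda$ and using
\eqref{modulus} for $S$ and $H$, we obtain
\[
|\E\max S-\E\max H|\le2\sqrt{\Delta\,d\log(C/\delta)}
+C\delta\log(C/\delta)\sqrt d .
\]
Since $\delta$ is arbitrary, the difference is $o(\sqrt d)$, and
Theorem \ref{main} gives the statement in expectation. The Gaussian Poincar\'e
inequality gives $\Var(\max\rho_A)\le4\E\max\rho_A=O(M')$, and hence the
statement in probability.
\end{proof}

\subsection{Best multilinear rank approximation and entanglement}

\begin{cor}\label{tensor}
Fix $r$. Let $\mathcal A\in\K^{n_1\times\dots\times n_r}$ have independent
standard Gaussian real coordinates. If $d\to\infty$ and $M/d\to\infty$, then in
probability
\[
\min_{\operatorname{rank}\mathcal B\le(m_1,\dots,m_r)}
\frac{\|\mathcal A-\mathcal B\|^2}{\|\mathcal A\|^2}
=1-\frac MN-\frac{\sqrt{2M/\kappa}}N\big(\Pmn+o(\sqrt d)\big).
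\]
In particular, \eqref{tucker} holds for $r\ge3$ under \eqref{regime}.
\end{cor}

\begin{proof}
With $v:=\operatorname{vec}(\mathcal A)$, the minimum equals
$1-\max\rho_{vv^\dagger}/\|v\|^2$; see \cite{cdh,lmv}. Apply
Theorem \ref{wishart} with $K=1$. In probability,
$\|v\|^2=\kappa N(1+O(N^{-1/2}))$. The resulting error $O(MN^{-3/2})$ is
$o(\sqrt{Md}/N)$. Under \eqref{regime} we have $M/d\asymp n^{r-2}$, and
$\Pmn=n\sqrt{\kappa/2}\,(\cP_\infty+o(1))$ by Theorems \ref{main}
and \ref{limit}.
\end{proof}

For cubical tensors and equal ranks $m<n$, the hypothesis holds as soon as
$m^{r-1}/n\to\infty$. Bounded ranks are covered by Theorem \ref{main}, but not by
this corollary.

For $\K=\mathbb C$, the vector $v/\|v\|$ is a Haar random pure state of $r$
parties. Corollary \ref{tensor} then gives its largest fidelity with a pure state
whose one-party reduced density matrices have ranks at most $m_1,\dots,m_r$.
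Under \eqref{regime} and for $r\ge3$, this fidelity is
$M/N+(\cP_\infty+o(1))\,n\sqrt M/N$.

\section{Appendix}

We prove Lemma \ref{poincare} by the $L^2$ method used in \cite{ce}. The step
specific to our setting is the curvature bound \eqref{curvature}.

\begin{proof}
Write $\langle\cdot\rangle$ for the average over $i\sim\pi_\omega$, and put
$\tilde x:=x_i-\langle x_i\rangle$ and
$\Sigma:=\langle\tilde x\tilde x^\top\rangle$. The pair $(\omega,i)$ has density
$e^{-V_i(\omega)}$, where
\[
V_i:=V-\log\pi_\omega(i),\qquad\nabla^2V_i=\nabla^2V+\Sigma .
\]
Let $\mathcal H$ be the Hilbert space of maps $u:\R^{p+q}\to\R^t/\R\mathbf 1$ with
norm $\|u\|^2:=\E\Var_\omega(u)$. For smooth compactly supported $u$ define
\[
v:=\nabla u-\langle\nabla u\rangle,\qquad
\cL u:=-\operatorname{div}v+\nabla V_i\cdot v,
\]
with derivatives taken in $\omega$. For smooth $g$, integration by parts gives
$\E\langle g\,\cL u\rangle=\E\langle\nabla g\cdot v\rangle$. Taking $g$
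independent of $i$ shows that $\langle\cL u\rangle=0$. Hence
\begin{equation}\label{parts}
(g,\cL u)_{\mathcal H}=\sum_{a=1}^{p+q}(\partial_ag,\partial_au)_{\mathcal H}.
\end{equation}

Integrating by parts twice for each fixed $i$ gives the Bochner identity
\[
\|\cL u\|^2=\E\big\langle\tr\big((Dv)^2\big)+v^\top\Sigma v
+v^\top(\nabla^2V)v\big\rangle .
\]
Here $Dv=(\nabla^2u-\langle\nabla^2u\rangle)-B$ with
$B:=\langle v\tilde x^\top\rangle$. The first summand is symmetric and has average
zero, so $\langle\tr((Dv)^2)\rangle\ge\tr(B^2)$. Using two independent samples
from $\pi_\omega$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{curvature}
\tr(B^2)=\big\langle(v^1\cdot\tilde x^2)(v^2\cdot\tilde x^1)\big\rangle
\ge-\big\langle(v^1\cdot\tilde x^2)^2\big\rangle=-\langle v^\top\Sigma v\rangle .
\end{equation}
Since $\nabla^2V$ dominates the projection onto the $z$-coordinates, we conclude
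that
\begin{equation}\label{gap}
\|\cL u\|^2\ge\sum_{a=1}^p\|\partial_au\|^2 .
\end{equation}

Suppose that $g\in\mathcal H$ is orthogonal to all $\cL u$. By \eqref{parts},
$\cL$ is a symmetric system with smooth coefficients and principal part minus the
Laplacian. So $g$ is smooth and $\cL g=0$. Testing this equation with $\eta^2g$,
for a scalar cutoff $\eta$, yields
\[
\sum_a\|\eta\,\partial_ag\|^2\le4\sup|\nabla\eta|^2\,\|g\|^2 .
\]
Letting $\eta\uparrow1$ with $\sup|\nabla\eta|\to0$ shows that $g$ is constant.
Thus the range of $\cL$ is dense in the orthogonal complement of the constant maps.

Choose $h$ so that $g:=Fz+h$ lies in this complement, and choose $u_n$ with
$\cL u_n\to g$. We have $\partial_ag=F_a$ for $a\le p$ and $\partial_ag=0$
otherwise. By \eqref{parts} and \eqref{gap},
\[
\|g\|^2=\lim_n(g,\cL u_n)_{\mathcal H}
\le\Big(\sum_{a=1}^p\|F_a\|^2\Big)^{1/2}\|g\| ,
\]
which is the asserted inequality.
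\end{proof}

\end{document}
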